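# DIVERGENCE AND STRONG CONVERGENCE OF THE HALPERN FORWARD-BACKWARD ALGORITHM WITH LINESEARCH FOR SPLIT MINIMIZATION PROBLEMS WITHOUT UNIFORM CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial Halpern forward-backward algorithm with linesearch for consistent split minimization and fixed point problems in real Hilbert spaces. Its known convergence theorem assumes that the gradient is uniformly continuous on bounded sets and that the stepsizes stay away from zero. We show that either assumption suffices when the proximal parameters dominate the anchoring weights, but that they cannot both be dropped. In every infinite-dimensional Hilbert space, for any prescribed linesearch parameters, nonincreasing anchoring weights and ball, there is a strongly convex $C^\infty$ function on which the algorithm diverges for all anchors and starting points in that ball. Without the anchor, the method converges strongly on the same function. We then change the first trial stepsize of the linesearch. The new algorithm converges strongly to the solution nearest to the anchor whenever the smooth term is convex and Fréchet differentiable on the whole space. The only further requirement on the data is a domain condition, which holds if the nonsmooth term has closed domain or if there is no split constraint.

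**MSC.** 47H09, 47J25, 65K05, 90C25.

**Keywords.** Forward-backward splitting, Halpern iteration, linesearch, split minimization problem, Fréchet differentiability, counterexample.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $f:H\to\mathbb R$ be convex and Fréchet differentiable, and let $g:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The solutions of the convex minimization problem

$$\min_{x\in H}\{f(x)+g(x)\}\tag{1}$$

are, for each $\lambda>0$, the fixed points of the forward-backward operator

$$J(y,\lambda)=\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y)).\tag{2}$$

In 2016, Bello Cruz and Nghia [3], following Tseng [15], fixed $\sigma>0$, $\mu\in(0,1)$, $\delta\in(0,\frac12)$ and took as stepsize the first of the numbers $\sigma,\sigma\mu,\sigma\mu^2,\dots$ that passes the test

$$\lambda\|\nabla f(J(y,\lambda))-\nabla f(y)\|\le\delta\|J(y,\lambda)-y\|.\tag{3}$$

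They proved weak convergence for gradients that are bounded and uniformly continuous on bounded sets. Salzo [13] treated several linesearches under uniform continuity on weakly compact sets.

The usual way to obtain strong convergence is to add Halpern's anchor [6]:

$$x_{n+1}=\beta_nu+(1-\beta_n)J(x_n,\lambda_n),\qquad \beta_n\to0,\quad\sum_{n=1}^\infty\beta_n=\infty.\tag{4}$$

Kankam and Cholamjiak [8] and Suantai *et al.* [14] proved strong convergence of viscosity schemes of this kind, again for uniformly continuous gradients.

Abass *et al.* [1] extended (4) to a split problem. Given a bounded linear operator $A$, a nonexpansive mapping $S$ and convex functions $h_1,\dots,h_m$, the problem is to find

$$x^*\in\operatorname{argmin}(f+g)\quad\text{such that}\quad Ax^*\in\operatorname{Fix}(S)\cap\bigcap_{j=1}^m\operatorname{argmin}h_j.\tag{5}$$

Their algorithm inserts an inertial step and a self-adaptive split step before each linesearch. It also uses the stepsize $\lambda_n$ as the proximal parameter of the functions $h_j$. They assume that $\nabla f$ is uniformly continuous on bounded sets and that $\lambda_n\ge\lambda>0$.

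The second assumption concerns the output of the linesearch and is not implied by the first. The first is automatic in finite dimensions, but in infinite dimensions it excludes some convex functions of class $C^\infty$. Neither is needed for the linesearch to terminate. Assumptions of these two kinds remain standard: the recent weak convergence theorem of Muñoz García and Roldán [11, Theorem 4.5] requires one or the other, and the result of Johnstone and Eckstein [7] for merely continuous operators is finite-dimensional. This leads to the following question.

*Does the anchored algorithm converge without these two assumptions? If not, can the linesearch be changed so that it does?*

Our contributions are the following. In the convergence results, problem (5) is consistent and the proximal parameters $\rho_n$ of the functions $h_j$ satisfy $\rho_n/\beta_n\to\infty$.

- Either assumption alone gives strong convergence, and the lower bound can be weakened to $\lambda_n/\beta_n\to\infty$ (Theorem 10). The choice $\rho_n=\lambda_n$, made without a lower bound, can lead to an infeasible limit already in $\mathbb R^2$ (Example 16).
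- Without both assumptions the algorithm can diverge, even when it reduces to (4) with $g=0$ and $f$ strongly convex of class $C^\infty$ (Theorem 14). The failure occurs for all anchors and starting points in a prescribed ball, and it is caused by the anchor (Remark 15). For nonincreasing $\beta_n$, no bound $\lambda_n\ge K\beta_n$ with a constant $K$ prevents it.
- Damping the first trial stepsize restores strong convergence for every convex Fréchet differentiable $f:H\to\mathbb R$, under the domain condition (Q) of Section 3 (Theorem 12). The gradient need not even be bounded on bounded sets. The test (3) and the weights $\beta_n$ are unchanged.

To our knowledge, Theorem 12 is the first strong convergence theorem for a Halpern forward-backward method with linesearch in infinite dimensions that assumes neither uniform continuity of the gradient nor a lower bound on the stepsizes. Its main step is to prove that the iterates form a relatively compact set.

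Several ingredients have classical models. The damping resembles Kesten's rule [10], which reduces a stepsize only when an adverse event is observed. Lemma 11 compares the iterates with a discretized gradient flow, in the spirit of Kato and Masuda [9]. The counterexample uses a chain of affine functions in successive coordinates, as in complexity lower bounds [12], and the regularized maximum of [5, Chapter I]. Counterexamples for other methods of smooth convex optimization, including exact linesearch, are due to Bolte and Pauwels [4].

## 2. PRELIMINARIES

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_\Gamma$ for the metric projection onto $\Gamma$. The following facts can be found in [2]. The gradient of a convex Fréchet differentiable function on $H$ is continuous. For all $x,y\in H$,

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{6}$$

If $\phi$ is proper, convex and lower semicontinuous and $p=\operatorname{prox}_{\lambda\phi}(x)$, then $(x-p)/\lambda\in\partial\phi(p)$. Consequently,

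$$\|p-z\|^2\le\|x-z\|^2-\|p-x\|^2+2\lambda(\phi(z)-\phi(p)),\qquad z\in\operatorname{dom}\phi.\tag{7}$$

Moreover, $\operatorname{prox}_{\lambda\phi}(x)\to P_{\overline{\operatorname{dom}\phi}}(x)$ as $\lambda\downarrow0$.

**Lemma 1** ([2]). *If $S:H\to H$ is nonexpansive, $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$, then $v=Sv$.*

**Lemma 2** ([16]). *Let $\beta_n\in(0,1)$ with $\sum\beta_n=\infty$, and let $e_n\ge0$ be summable. Suppose that real numbers $c_n,b_n$ satisfy $c_{n+1}\le(1-\beta_n)c_n+\beta_nb_n+e_n$ for large $n$. If $\limsup b_n\le b\in\mathbb R$, then $\limsup c_n\le b$.*

This is the usual form of the lemma applied to $\max\{c_n-b,0\}$. The next lemma is essentially contained in [3, 15]. We include a proof because our points $y$ may lie outside $\operatorname{dom}g$.

**Lemma 3.** *Let $f,g$ be as in (1), let $F$ differ from $f+g$ by a constant, and let $y\in H$.*

(i) *If $0<\lambda\le\lambda'$, then $\|J(y,\lambda)-y\|\le\|J(y,\lambda')-y\|\le\frac{\lambda'}{\lambda}\|J(y,\lambda)-y\|$.*

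(ii) *Inequality (3) holds for all sufficiently small $\lambda>0$.*

(iii) *If (3) holds and $w=J(y,\lambda)$, then for all $z\in\operatorname{dom}g$,*

$$\|w-z\|^2\le\|y-z\|^2+2\lambda(F(z)-F(w))-(1-2\delta)\|w-y\|^2,\tag{8}$$

$$F(w)-F(z)\le\tfrac2\lambda\|w-y\|\,\|w-z\|.\tag{9}$$

*Proof.* We have $J(y,\lambda)=\operatorname{prox}_{\lambda\phi}(y)$ with $\phi=g+\langle\nabla f(y),\cdot\rangle$.

(i) Put $a=\|J(y,\lambda)-y\|$ and $b=\|J(y,\lambda')-y\|$. Monotonicity of $\partial\phi$ and the Cauchy–Schwarz inequality give $(a/\lambda-b/\lambda')(b-a)\ge0$. This implies both inequalities.

(ii) As $\lambda\downarrow0$, $J(y,\lambda)$ tends to the projection $\bar y$ of $y$ onto $\overline{\operatorname{dom}g}$. If $\bar y\ne y$, the left side of (3) tends to zero and the right side has a positive limit. Let $\bar y=y$. By (i), either $J(y,\lambda)=y$ for all $\lambda\le1$, or $\|J(y,\lambda)-y\|/\lambda$ is bounded away from zero on $(0,1]$. In both cases (3) holds for small $\lambda$, by continuity of $\nabla f$.

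(iii) Add the three inequalities

$$g(z)\ge g(w)+\Big\langle\tfrac{y-w}{\lambda}-\nabla f(y),z-w\Big\rangle,$$

$$f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle,\qquad f(y)\ge f(w)+\langle\nabla f(w),y-w\rangle.$$

By (3) we obtain $\lambda(F(z)-F(w))\ge\langle y-w,z-w\rangle-\delta\|w-y\|^2$, which is (8). The vector $(y-w)/\lambda+\nabla f(w)-\nabla f(y)$ belongs to $\partial F(w)$ and has norm at most $2\|w-y\|/\lambda$. This gives (9). □

## 3. MAIN RESULTS

The following assumptions are in force in this section.

**(A1)** $H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear operator. The function $f:H_1\to\mathbb R$ is convex and Fréchet differentiable. The functions $g$ on $H_1$ and $h_1,\dots,h_m$ on $H_2$ are proper, convex and lower semicontinuous. The mapping $S:H_2\to H_2$ is nonexpansive.

**(A2)** The solution set $\Gamma=C\cap\operatorname{argmin}(f+g)$ of (5) is nonempty, where

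$$C=\Big\{x\in H_1:Ax\in\operatorname{Fix}(S)\cap\bigcap_{j=1}^m\operatorname{argmin}h_j\Big\}.$$

**(A3)** The parameters $\beta_n\in(0,1)$, $\epsilon_n\ge0$ and $\rho_n>0$ satisfy

$$\beta_n\to0,\qquad\sum_{n=1}^\infty\beta_n=\infty,\qquad\frac{\epsilon_n}{\beta_n}\to0,\qquad\frac{\rho_n}{\beta_n}\to\infty.$$

The sets $C$ and $\Gamma$ are closed and convex. We put $F=f+g-\min(f+g)\ge0$, and we normalize $\min h_j=0$.

**Algorithm 4.**

*Initialization:* Choose $\sigma>0$, $\mu\in(0,1)$, $\delta\in(0,\frac12)$ and $u,x_0,x_1\in H_1$. Set $s_1=0$.

*Step 1:* Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2:* Put $v_{n,0}=Au_n$, $v_{n,j}=\operatorname{prox}_{\rho_nh_j}(v_{n,j-1})$ for $1\le j\le m$, and $q_n=Sv_{n,m}-Au_n$. Compute

$$y_n=u_n+\gamma_nA^*q_n,\qquad\gamma_n=\begin{cases}\dfrac{\|q_n\|^2}{2\|A^*q_n\|^2},&q_n\ne0,\\[2mm]1,&q_n=0.\end{cases}$$

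*Step 3:* Define the first trial stepsize by one of the following rules, the same for all $n$:

$$\text{(R)}\quad\sigma_n=\sigma,\qquad\qquad\text{(D)}\quad\sigma_n=\frac{\sigma\beta_n}{\beta_n+(1-\beta_n)s_n}.$$

Let $l_n\ge0$ be the least integer such that $\lambda_n=\sigma_n\mu^{l_n}$ satisfies (3) at $y=y_n$. Put $w_n=J(y_n,\lambda_n)$.

*Step 4:* Put $x_{n+1}=\beta_nu+(1-\beta_n)w_n$.

*Step 5:* Put $r_n=\|w_n-y_n\|/\lambda_n$ and

$$s_{n+1}=(1-\beta_n)s_n+\beta_n\chi_n,\qquad\chi_n=\begin{cases}0,&l_n=0,\\\min\{1,r_n\},&l_n\ge1.\end{cases}\tag{10}$$

**Remark 5.** With the restarted rule (R) and $\rho_n=\lambda_n$, this is the algorithm of [1], and Step 5 does not affect the iterates. We require $f$ to be differentiable on all of $H_1$ because $y_n$ need not lie in $\operatorname{dom}g$.

The damped rule (D) is new and needs no further evaluations of $\nabla f$ or of proximal operators to compute $\sigma_n$. For $\beta_n=1/(n+1)$ it reads

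$$\sigma_n=\frac{\sigma}{1+\chi_1+\dots+\chi_{n-1}}.$$

In general $0\le s_n\le1$, and therefore

$$\frac{\sigma_n}{\beta_n}\ge\frac{\sigma}{\beta_n+s_n}\ \text{ under both rules},\qquad s_n\sigma_n\le\sigma\beta_n\ \text{ under (D)}.\tag{11}$$

We write $z^*=P_\Gamma u$ and define $E_n\ge0$ and $d_n\ge0$ by

$$E_n=\sum_{j=1}^m\big(\|v_{n,j}-v_{n,j-1}\|^2+2\rho_nh_j(v_{n,j})\big),$$

$$\beta_nd_n=\gamma_nE_n+\tfrac{\gamma_n}2\|q_n\|^2+(1-2\delta)\|w_n-y_n\|^2.$$

**Theorem 6.** *Algorithm 4 is well defined, the sequences $\{x_n\},\{u_n\},\{y_n\},\{w_n\}$ are bounded, and for all $z\in C\cap\operatorname{dom}g$,*

$$\|w_n-z\|^2\le\|u_n-z\|^2+2\lambda_n(F(z)-F(w_n))-\beta_nd_n.\tag{12}$$

*Proof.* Let $z\in C$. By (7) and the nonexpansiveness of $S$, we have $\|Sv_{n,m}-Az\|^2\le\|Au_n-Az\|^2-E_n$. Hence

$$2\langle u_n-z,A^*q_n\rangle=\|Sv_{n,m}-Az\|^2-\|Au_n-Az\|^2-\|q_n\|^2\le-E_n-\|q_n\|^2.$$

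Thus $A^*q_n=0$ forces $q_n=0$, so $\gamma_n$ is well defined. The linesearch terminates by Lemma 3(ii). Since $\|y_n-u_n\|^2=\frac{\gamma_n}2\|q_n\|^2$, we get

$$\|y_n-z\|^2\le\|u_n-z\|^2-\gamma_nE_n-\tfrac{\gamma_n}2\|q_n\|^2.$$

Together with (8), this proves (12). Taking $z=z^*$ gives

$$\|w_n-z^*\|\le\|y_n-z^*\|\le\|u_n-z^*\|\le\|x_n-z^*\|+\epsilon_n.$$

By induction, $\|x_n-z^*\|\le\max\{\|x_1-z^*\|,\ \|u-z^*\|+\sup_i\epsilon_i/\beta_i\}$. □

Fix $M\ge2$ such that $u$ and all $x_n,u_n,y_n,w_n$ lie within distance $M/2-1$ of $z^*$. Let $\mathbb B$ be the closed ball with centre $z^*$ and radius $M/2$. For $z\in\mathbb B$, Step 1 and (6) give

$$\begin{aligned}\|u_n-z\|^2&\le\|x_n-z\|^2+2M\epsilon_n,\\ \|x_{n+1}-z\|^2&\le(1-\beta_n)\|w_n-z\|^2+2\beta_n\langle u-z,x_{n+1}-z\rangle.\end{aligned}\tag{13}$$

Put $a_n=\|x_n-z^*\|^2$ and

$$b_n=2\langle u-z^*,x_{n+1}-z^*\rangle+2M\frac{\epsilon_n}{\beta_n}-\frac{d_n}2-\frac{\lambda_n}{\beta_n}F(w_n).$$

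By (12) and (13), for all large $n$,

$$a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n,\qquad b_n\le M^2-\frac{d_n}2-\frac{\lambda_n}{\beta_n}F(w_n).\tag{14}$$

We call a sequence of indices $n_k\to\infty$ *regular* if $\{d_{n_k}\}$ is bounded.

**Lemma 7.** (i) *Along a regular sequence, $y_n-x_n$, $w_n-x_n$ and $x_{n+1}-x_n$ tend to zero, and all weak cluster points of $x_n$ lie in $C\cap\overline{\operatorname{dom}g}$.*

(ii) *If $\{n_k\}$ is regular and $F(w_{n_k})\to0$, then $\limsup_k b_{n_k}\le0$.*

(iii) *Let $\ell$ be a continuous affine function with $\ell\le F$ on $C$, and let $\eta>0$. Then $\ell(w_n)\le F(w_n)+\eta(1+d_n)$ for all large $n$.*

*Proof.* (i) We have $\gamma_n\ge\gamma:=\min\{1,1/(2\|A\|^2)\}$, and $\beta_nd_n\to0$ along the sequence. So $y_n-u_n$, $w_n-y_n$, $q_n$ and $v_{n,j}-v_{n,j-1}$ tend to zero along it. As $u_n-x_n\to0$ and $x_{n+1}-w_n\to0$, the first assertion follows.

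Along the sequence we also have $Sv_{n,m}-v_{n,m}\to0$ and

$$h_j(v_{n,j})\le\frac{\beta_nd_n}{2\gamma\rho_n}\to0.$$

If $x_n\rightharpoonup p$ along a subsequence, then $v_{n,j}\rightharpoonup Ap$ along it. Lemma 1 and weak lower semicontinuity give $p\in C$. Since $w_n\in\operatorname{dom}g$, we also have $p\in\overline{\operatorname{dom}g}$.

(ii) By (i) and weak lower semicontinuity, every weak cluster point $p$ of $\{x_{n_k+1}\}$ lies in $\Gamma$. Hence $\langle u-z^*,p-z^*\rangle\le0$.

(iii) Suppose that the inequality fails along a subsequence. This subsequence is regular, because $F\ge0$ and $\ell(w_n)$ is bounded. A weak cluster point $p$ of it lies in $C$ and satisfies $\ell(p)\ge F(p)+\eta$, a contradiction. □

The next two lemmas show that $s_n$ controls the error and give conditions under which $s_n\to0$.

**Lemma 8.** *For every $\eta>0$ there is $L>0$ such that $\limsup_n(a_n-L\sqrt{s_n})\le\eta$.*

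*Proof.* We claim that, for some $L_0>0$ and all large $n$,

$$b_n\le\eta+L_0(\chi_n+s_n).\tag{15}$$

Otherwise there are $n_k\to\infty$ with $b_{n_k}>\eta+k(\chi_{n_k}+s_{n_k})$. By (14), this sequence is regular, and along it $\chi_n\to0$, $s_n\to0$ and $\lambda_nF(w_n)/\beta_n$ is bounded.

Along those $n_k$ with $l_{n_k}=0$, (11) gives $\lambda_n/\beta_n\to\infty$. Along the others we have $r_n\to0$, while $F(w_n)\le Mr_n$ by (9). In both cases $F(w_{n_k})\to0$. This contradicts Lemma 7(ii) and proves (15).

For $\beta_n\le\frac34$ we have $\sqrt{1-\beta_n}\ge1-\frac23\beta_n$. So (10) gives

$$3\sqrt{s_{n+1}}\ge3(1-\beta_n)\sqrt{s_n}+\beta_ns_n.$$

Combining this with (10), (14) and (15), we see that $c_n=a_n-L_0s_n-3L_0\sqrt{s_n}$ satisfies $c_{n+1}\le(1-\beta_n)c_n+\beta_n\eta$ for large $n$. Apply Lemma 2 and take $L=4L_0$. □

**Lemma 9.** *If $\nabla f$ is uniformly continuous on bounded sets, or if $\{x_n\}$ is relatively compact, then $s_n\to0$.*

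*Proof.* If $l_n\ge1$, the trial point $\hat w_n=J(y_n,\lambda_n/\mu)$ was rejected. Lemma 3(i) then gives

$$\|\hat w_n-y_n\|\le\mu^{-1}\|w_n-y_n\|,\qquad\mu\delta r_n\le\|\nabla f(\hat w_n)-\nabla f(y_n)\|.\tag{16}$$

Along a regular sequence of such indices, $y_n-x_n\to0$ and $\hat w_n-x_n\to0$. Under either hypothesis, the last norm in (16) therefore tends to zero. Thus $\chi_n\to0$ along every regular sequence.

It follows that, for each $\eta>0$, we have $\chi_n\le\eta(1+d_n)$ for large $n$. Indeed, a subsequence violating this would be regular and would have $\chi_n>\eta$. By (10) and (14), for large $n$,

$$s_{n+1}+2\eta a_{n+1}\le(1-\beta_n)(s_n+2\eta a_n)+\beta_n\eta(1+2M^2).$$

Lemma 2 gives $\limsup s_n\le\eta(1+2M^2)$, and $\eta$ is arbitrary. □

**Theorem 10.** *Assume (A1)–(A3), and use either rule in Algorithm 4. Then $x_n\to P_\Gamma u$ in each of the following cases:*

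(a) *$\lambda_n/\beta_n\to\infty$;*

(b) *$\nabla f$ is uniformly continuous on bounded sets.*

*Proof.* (a) Suppose that $b_{n_k}\ge\eta>0$ along a subsequence. By (14), it is regular and $F(w_{n_k})\to0$, contrary to Lemma 7(ii). So $\limsup b_n\le0$, and Lemma 2 gives $a_n\to0$.

(b) Combine Lemmas 8 and 9. □

In case (a), the choice $\rho_n=\lambda_n$ of [1] satisfies (A3).

We now remove both hypotheses of Theorem 10 for rule (D). We use the domain condition

$$C\cap\overline{\operatorname{dom}g}\subseteq\overline{C\cap\operatorname{dom}g}.\tag{Q}$$

It holds if $\operatorname{dom}g$ is closed, if $C=H_1$, or if $C$ meets the interior of $\operatorname{dom}g$. In particular, it holds for every real-valued $g$ and every indicator function. We do not know whether it can be omitted.

**Lemma 11.** *Assume (Q). Let $\Lambda>0$ and $\eta\in(0,1]$. Let $p_k\le n_k$ be indices such that $\{p_k\}$ is regular, $x_{p_k}\rightharpoonup p$, and*

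$$\sum_{n=p_k}^{n_k-1}\beta_n\le2,\qquad\lambda_n\le\Lambda\beta_n\quad(p_k\le n<n_k).$$

*Then there are a compact set $Z\subset\mathbb B$, a point $\zeta_0$ with $\|\zeta_0-p\|\le\eta$ and, for all large $k$, points $z_n=z_{k,n}\in Z$ $(p_k\le n\le n_k)$ with the following properties. We have $z_{p_k}=\zeta_0$, and $\|z_{n+1}-z_n\|\to0$ as $k\to\infty$, uniformly in $n$. For $p_k\le i\le j\le n_k$,*

$$\|x_j-z_j\|^2\le\|x_i-z_i\|^2+\sum_{n=i}^{j-1}\beta_n\Theta_n+\eta,\tag{17}$$

*where*

$$\Theta_n=2\langle u-z_{n+1},x_{n+1}-z_{n+1}\rangle-\|x_n-z_n\|^2-\tfrac14d_n\le2M^2-\tfrac14d_n.$$

*Proof.* By Lemma 7(i) and (Q), there is $\zeta_0\in C\cap\operatorname{dom}g$ with $\|\zeta_0-p\|\le\eta$. This point lies in $\mathbb B$. Choose $\alpha>0$ with $8\alpha F(\zeta_0)\le\eta$. With $\iota_C$ denoting the indicator function of $C$, put

$$\zeta_{i+1}=\operatorname{prox}_{\alpha(F+\iota_C)}(\zeta_i),\qquad\xi_i=\frac{\zeta_i-\zeta_{i+1}}\alpha,\qquad\zeta_{-1}=\zeta_0.$$

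By (7), all $\zeta_i$ lie in $\mathbb B\cap C\cap\operatorname{dom}g$, and $F(\zeta_i)$ is nonincreasing. The affine functions

$$\ell_i(x)=F(\zeta_{i+1})+\langle\xi_i,x-\zeta_{i+1}\rangle$$

satisfy $\ell_i\le F$ on $C$.

Let $z(t)$ be the piecewise linear path with $z(i\alpha)=\zeta_i$, and let $Z=z([0,2\Lambda])$. Put

$$t_n=\sum_{i=p_k}^{n-1}\lambda_i\le2\Lambda,\qquad z_n=z(t_n).$$

The path is Lipschitz on $[0,2\Lambda]$ and $\lambda_n\le\Lambda\beta_n$, so $\|z_{n+1}-z_n\|\to0$ uniformly.

Choose $\eta'>0$ with $2\eta'\Lambda\le\eta/8$. For large $k$ and $p_k\le n<n_k$, we have $\beta_n\le\frac12$, $\lambda_n\le\alpha$ and $2M\epsilon_n\le\eta\beta_n/8$. By Lemma 7(iii), we also have

$$\ell_i(w_n)\le F(w_n)+\eta'(1+d_n)\qquad(0\le i\le2\Lambda/\alpha).$$

For $t\in(i\alpha,(i+1)\alpha)$ put $\psi(t)=F(\zeta_{i-1})-F(\zeta_{i+1})\ge0$. Then $\int_0^\infty\psi\le2\alpha F(\zeta_0)\le\eta/4$.

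Let $t\in[t_n,t_{n+1}]\cap(i\alpha,(i+1)\alpha)$. Then $z_n$ is a convex combination of $\zeta_{i-1},\zeta_i,\zeta_{i+1}$, so $F(z_n)\le F(\zeta_{i-1})$. Also, $z(t)-\zeta_{i+1}$ is a nonnegative multiple of $\xi_i$. Therefore

$$\begin{aligned}\frac12\frac d{dt}\|w_n-z(t)\|^2&=\langle\xi_i,w_n-z(t)\rangle\le\ell_i(w_n)-F(\zeta_{i+1})\\&\le F(w_n)-F(z_n)+\eta'(1+d_n)+\psi(t).\end{aligned}$$

Integrate over $[t_n,t_{n+1}]$ and use (12) with $z=z_n$. The values of $F$ cancel, and the first inequality of (13) gives

$$\|w_n-z_{n+1}\|^2\le\|x_n-z_n\|^2-\tfrac12\beta_nd_n+\tfrac\eta4\beta_n+2\int_{t_n}^{t_{n+1}}\psi.$$

The second inequality of (13), with $z=z_{n+1}$, now yields

$$\|x_{n+1}-z_{n+1}\|^2\le\|x_n-z_n\|^2+\beta_n\Theta_n+\tfrac\eta4\beta_n+2\int_{t_n}^{t_{n+1}}\psi.$$

Summation proves (17). □

**Theorem 12.** *Assume (A1)–(A3) and (Q). Then the sequence generated by Algorithm 4 with rule (D) converges strongly to $P_\Gamma u$.*

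*Proof.* By Lemmas 8 and 9, it is enough to show that $\{x_n\}$ is relatively compact.

If $n_k\to\infty$, $x_{n_k}\rightharpoonup p$ and $\|x_{n_k}-p\|^2\to\nu'$, we call $\nu'$ the *defect* of $\{x_{n_k}\}$. In that case,

$$z_k\to z\quad\Longrightarrow\quad\|x_{n_k}-z_k\|^2\to\nu'+\|p-z\|^2.\tag{18}$$

Let $\nu$ be the supremum of all defects. We must show that $\nu=0$, so suppose that $\nu>0$. By Lemma 8, there is $\bar s\in(0,1]$ such that, for large $n$, the inequality $s_n\le2\bar s$ implies $a_n\le\nu/4$. Choose $\tau\in(0,\bar s/2]$ so small that

$$5(M^2+1)\tau\le\frac\nu2,\qquad11M^2\tau<\frac{\nu^2}{16M^2}.\tag{19}$$

Choose $\{x_{n_k}\}$ with defect at least $\nu-\tau^2>\nu/2$.

*Step 1: the stepsizes before $n_k$ are small.* By (18), $a_{n_k}>\nu/4$ for large $k$, and hence $s_{n_k}>2\bar s$. Since $s_{n+1}\le s_n+\beta_n$, we have $s_n\ge\bar s$ whenever $n\le n_k$ and $\sum_{i=n}^{n_k-1}\beta_i\le2\tau$. For these $n$, (11) gives $\lambda_n\le\Lambda\beta_n$ with $\Lambda=\sigma/\bar s$.

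Let $I_k$ be the interval of integers $n<n_k$ with $\tau\le\sum_{i=n}^{n_k-1}\beta_i\le2\tau$. Then $\min I_k\to\infty$ and $\sum_{n\in I_k}\beta_n\to\tau$. Summing (14) shows that $\sum_{n\in I_k}\beta_nd_n$ is bounded. So there is a regular sequence $p_k\in I_k$. After passing to a subsequence, $\{x_{p_k}\}$ converges weakly and has a defect, which is at most $\nu$.

*Step 2: at some intermediate time the defect is markedly smaller than $\nu$.* Apply Lemma 11 with $\eta=\tau^2$, and write $\Delta_n=\|x_n-z_n\|^2$. By (18) and the compactness of $Z$, for large $k$,

$$\Delta_{p_k}\le\nu+2\tau^2,\qquad\Delta_{n_k}\ge\nu-2\tau^2.$$

Thus (17) gives $\sum_{n=p_k}^{n_k-1}\beta_n\Theta_n\ge-5\tau^2$. The weights in this sum add up to at least $\tau$, so there is $j_k\in[p_k,n_k)$ with

$$\Theta_{j_k}\ge-5\tau.\tag{20}$$

In particular, $\{j_k\}$ is regular. Applying (17) on $[p_k,j_k]$ and on $[j_k,n_k]$, with $\Theta_n\le2M^2$, we get

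$$|\Delta_{j_k}-\nu|\le4M^2\tau+3\tau^2\le5M^2\tau.\tag{21}$$

Pass to a subsequence along which $x_{j_k}\rightharpoonup p'$ with defect $\nu'$, and $z_{j_k}\to z'$. Then $x_{j_k+1}\rightharpoonup p'$ by Lemma 7(i), and $z_{j_k+1}\to z'$. From (19)–(21),

$$2\langle u-z',p'-z'\rangle\ge\nu-5M^2\tau-5\tau\ge\frac\nu2.$$

Hence $\|p'-z'\|\ge\nu/(4M)$. By (18) and (21),

$$\nu'\le\nu+5M^2\tau-\frac{\nu^2}{16M^2}.\tag{22}$$

*Step 3: the defect cannot recover by time $n_k$.* Apply Lemma 11 again with $\eta=\tau^2$, now with $j_k$ in place of $p_k$. Use (18) at both ends of (17), together with $\Theta_n\le2M^2$. This gives

$$\nu-2\tau^2\le(\nu'+2\tau^2)+4M^2\tau+\tau^2,$$

so $\nu\le\nu'+6M^2\tau$. With (22), this contradicts (19). Hence $\nu=0$. □

When the gradient is Lipschitz near the limit, the lower bound assumed in [1] becomes a conclusion.

**Corollary 13.** *In Theorem 12, let $\beta_n=1/(n+1)$ and let $\nabla f$ be Lipschitz continuous on a neighbourhood of $P_\Gamma u$. Then $\inf_n\lambda_n>0$.*

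*Proof.* Let $L>0$ be a Lipschitz constant near $z^*$. We have $y_n\to z^*$ and $w_n\to z^*$. By (16), the rejected points $\hat w_n$ also tend to $z^*$. So, for large $n$, $l_n\ge1$ implies $\sigma_n\ge\lambda_n/\mu>\delta/L$.

By Remark 5, $\sigma/\sigma_n$ increases by at most $1$ in each iteration, and only when $l_n\ge1$. Hence $\inf\sigma_n>0$. Finally, $\lambda_n\ge\min\{\sigma_n,\mu\delta/L\}$ for large $n$. □

## 4. COUNTEREXAMPLES

We first show that Theorem 12 is false for the restarted rule. We take $H_1=H_2=H$, $A=S=I$, $g=0$ and $h_j=0$. Then (Q) holds, $y_n=u_n$, and $\rho_n$ plays no role.

**Theorem 14.** *Let $H$ be infinite-dimensional. Fix $\sigma>0$, $\mu\in(0,1)$, $\delta\in(0,\frac12)$, $R>0$ and $K\ge2$. Fix also sequences $\{\beta_n\},\{\epsilon_n\}$ as in (A3) with $\sup_n\epsilon_{n+1}/\beta_n<\infty$.*

*There is a strongly convex $f\in C^\infty(H)$, with gradient bounded on bounded sets and minimizer $z^*\ne0$, that has the following property. For all $u,x_0,x_1$ of norm at most $R$ and all admissible $\theta_n$, Algorithm 4 with rule (R) satisfies:*

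(a) *$\limsup\|x_n\|\le\|z^*\|/K$, so that $z^*$ is not a weak cluster point of $\{x_n\}$;*

(b) *$\{x_n\}$ does not converge weakly and has no strongly convergent subsequence;*

(c) *$\lambda_{n+1}\ge K\beta_n$ for all large $n$.*

The condition on $\epsilon_{n+1}/\beta_n$ holds if there is no inertia or if $\{\beta_n\}$ is nonincreasing.

The function $f$ will have a chain of regions on which the gradients are close to one another, and one further region on which the gradient is very different. The linesearch refuses to enter this last region, so most steps merely undo the pull of the anchor. From time to time a full step jumps over it into the next region of the chain, which involves a new coordinate.

*Proof.* The notation below is independent of that of Section 3, except for the quantities in Algorithm 4.

*Step 1: reductions.* The iteration has the form

$$w_n=y_n-\lambda_n\nabla f(y_n),\qquad y_{n+1}=\beta_n\bar u_n+(1-\beta_n)w_n,\tag{23}$$

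where $\bar u_n=u+(u_{n+1}-x_{n+1})/\beta_n$. The norms of $y_1$ and of all $\bar u_n$ have a bound $R'$ that depends only on the fixed parameters. Also $x_n-y_n\to0$, so we may prove (a) and (b) for $\{y_n\}$.

Multiplying $f$ by a constant and enlarging $K$, we may assume $\sigma=1$. The recursion (23) and the test (3) are invariant when all points are multiplied by $a>0$ and $f$ is replaced by $a^2f(\cdot/a)$. It therefore suffices to construct $f$ for one positive value of $R'$.

*Step 2: the function.* Define successively

$$\vartheta=\frac{1-\mu}8,\qquad\eta=\frac{(1-\max_n\beta_n)\vartheta}4,\qquad\omega=\frac\eta4,\qquad L=\frac1{2\eta},\qquad D=2+2L,$$

$$c=1+\frac{K(D+1)}\mu,\qquad N=\frac{8\sqrt D}\delta,\qquad\kappa=\frac{\delta}{4K(4c+13)},\qquad R'=\frac\omega{2N}.$$

Choose integers $1=n_1<n_2<\cdots$ with

$$\prod_{n_j\le i<n_{j+1}}(1-\beta_i)<\frac\vartheta2.\tag{24}$$

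Put $\omega_{-1}=\omega_0=\omega$, and $\omega_k=\omega\min\{\beta_n:n\le n_{k+1}\}$ for $k\ge1$.

Let $e,e',e_0,e_1,\dots$ be orthonormal. Choose $\alpha>0$ with $\alpha^2+\alpha^{-2}=D$, and put

$$\xi_k=\alpha e_k-\alpha^{-1}e_{k+1},\qquad\varphi_k(x)=\langle\xi_k,x\rangle\qquad(k\ge0).$$

Then $\|\xi_k\|^2=D$ and $\langle\xi_k,\xi_{k+1}\rangle=-1$, while $\xi_j\perp\xi_k$ for $|j-k|\ge2$. Our affine *pieces* are

$$\psi_{-1}=\eta,\qquad\psi_0=\varphi_0+2\eta,\qquad\psi_k=\varphi_k\ \ (k\ge1),\qquad W(x)=\Big\langle Ne'-\frac e{2N},x\Big\rangle-c.$$

Each piece is $2N$-Lipschitz, so a displacement of norm at most $R'$ changes it by at most $\omega$.

Let $X_k$, $k\ge-1$, be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$. Set

$$\Phi(x)=\mathbb E\max\Big\{W(x),\ \sup_{k\ge-1}\big(\psi_k(x)+\omega_kX_k\big)\Big\},\qquad f(x)=\frac\kappa2\|x\|^2+N\langle e,x\rangle+\Phi(x).$$

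The function $\Phi$ is convex and Lipschitz. Since $\xi_k\rightharpoonup0$, every point has a neighbourhood on which $\psi_k+\omega<\psi_{-1}-\omega$ for all large $k$. So only finitely many pieces matter locally. There, $\Phi-W$ is a mollification of $\max\{0,t_{-1},\dots,t_J\}$ evaluated at $t_k=\psi_k-W$.

It follows that $\Phi\in C^\infty(H)$ and that $\nabla\Phi(x)$ is a convex combination of the gradients of the pieces. Thus $f$ is strongly convex and of class $C^\infty$, and $\nabla f$ is bounded on bounded sets.

We say that $\psi_k$ *dominates* at $x$ if $\psi_k(x)>W(x)+\omega_k$ and $\psi_k(x)>\psi_j(x)+2\omega$ for all $j\ne k$. We say that $W$ *dominates* at $x$ if $W(x)>\psi_j(x)+\omega_j$ for all $j$. If a piece dominates at $x$, then $\Phi$ equals that piece near $x$.

*Step 3: the test.* Suppose that $\psi_k$, $k\ge0$, dominates at $y$ and that $\kappa\|y\|\le N/8$. Then

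$$G:=\nabla f(y)=\kappa y+Ne+\xi_k,\qquad\|G-Ne\|\le N/4.$$

A trial stepsize $t\in(0,1]$ is accepted exactly when $\|\nabla f(y-tG)-G\|\le\delta\|G\|$.

- If some $\psi_j$ with $j\ge0$ dominates at $y-tG$, this norm is at most $\kappa\|G\|+2\sqrt D\le\delta\|G\|$. So $t$ is accepted.
- If $W$ dominates at $y-tG$, this norm is at least $N-\kappa\|G\|>\frac12\|G\|$. So $t$ is rejected.

*Step 4: an invariant.* We accompany (23) by auxiliary points that ignore the perturbations $y_1$ and $\bar u_n$. Put $\tilde y_1=0$. When $\psi_k$, $k\ge0$, dominates at $y_n$, put

$$\tilde w_n=(1-\kappa\lambda_n)\tilde y_n-\lambda_n(Ne+\xi_k),\qquad\tilde y_{n+1}=(1-\beta_n)\tilde w_n.$$

As long as these points are defined, induction gives $\|y_n-\tilde y_n\|\le R'$ and $\|w_n-\tilde w_n\|\le R'$. Moreover, $\tilde y_n$ is a nonnegative combination of the vectors $-(Ne+\xi_j)$.

We say that $n$ has *type* $k\ge1$ if the numbers $B_j=\varphi_j(\tilde w_n)$ and the point $w_n$ satisfy:

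- (T1) $B_j\le0$ for $0\le j\le k-2$, $\ B_{k+1}\ge0$, and $B_j=0$ for $j\ge k+2$;
- (T2) $B_k+DB_{k+1}\le2$ and $B_{k-1}+LB_k\le0$;
- (T3) $B_k-B_{k+1}\ge\vartheta$;
- (T4) $(\varphi_k-W)(w_n)\ge-\omega_k$.

We prove by induction that every $n$ has a type $k(n)$, with $k(1)=1$ and $k(n+1)\in\{k(n),k(n)+1\}$, and that

$$k(n+1)=k(n)=k\quad\Longrightarrow\quad\varphi_k(\tilde w_{n+1})\le(1-\beta_n)\varphi_k(\tilde w_n).\tag{25}$$

At $y_1$ the piece $\psi_0$ dominates. At $-(Ne+\xi_0)$ we have $\varphi_0=-D$, $\varphi_1=1$, $\varphi_j=0$ for $j\ge2$, and $W=\frac12-c$. Hence $\psi_1$ dominates at the first trial point. So $\lambda_1=1$, and the index $1$ has type $1$.

Assume the claims up to the index $n$, and put $k=k(n)$. By (T1)–(T3), $\vartheta\le\varphi_{k(i)}(\tilde w_i)\le2$ for $i\le n$. So (24) and (25) show that $k(\cdot)$ is not constant on any interval $[n_j,n_{j+1}]\subseteq[1,n]$. Therefore

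$$n<n_{k+1},\qquad\omega_k\le\omega\beta_n.\tag{26}$$

Write $y=y_{n+1}$ and $\tilde y=\tilde y_{n+1}$. The numbers $\varphi_j(\tilde y)$ satisfy (T1) and (T2), and

$$\varphi_k(\tilde y)\ge\varphi_{k+1}(\tilde y)+4\eta\ge4\eta,\qquad\varphi_{k-1}(\tilde y)\le-4L\eta=-2.$$

By (T4) and (26),

$$(\varphi_k-W)(y)-\omega_k\ge\beta_n(c-2\omega)-2\omega_k\ge\beta_n(c-1)>0.\tag{27}$$

At $\tilde y$, the piece $\psi_k$ exceeds every other $\psi_j$ by at least $2\eta=8\omega$. Hence $\psi_k$ dominates at $y$.

Let $\tau$ be the sum of the coefficients of $\tilde y$ with respect to the vectors $-(Ne+\xi_j)$. Then

$$\frac\tau2-c=W(\tilde y)\le\varphi_k(\tilde y)+2\omega\le3.$$

So $\|y\|\le2N\tau+R'\le N(4c+13)$, and

$$\kappa\|y_{n+1}\|\le\frac N{8K}.\tag{28}$$

Thus Step 3 applies at $y$.

For $t\in[0,1]$, put $w(t)=y-tG$ and $\tilde w(t)=(1-\kappa t)\tilde y-t(Ne+\xi_k)$. These points differ by at most $R'$, and

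$$\varphi_j(\tilde w(t))=(1-\kappa t)\varphi_j(\tilde y)+\begin{cases}-Dt,&j=k,\\t,&j=k\pm1,\\0,&\text{otherwise}.\end{cases}\tag{29}$$

It follows that the numbers $\varphi_j(\tilde w(t))$ satisfy (T1) and (T2) with index $k$, and that $\varphi_{k-1}(\tilde w(t))\le0$. In particular, $\psi_j(\tilde w(t))\le2\eta$ for $j\ne k,k+1$.

For $j=k,k+1$ we have $\langle\xi_j-\nabla W,y\rangle\le\varphi_j(\tilde y)-\tau/2+2\omega\le3$. Consequently,

$$\begin{aligned}\frac d{dt}(\varphi_{k+1}-W)(w(t))&\ge\frac12-3\kappa\ge\frac14,\\ \frac d{dt}(\varphi_k-W)(w(t))&\ge-D-\frac12-3\kappa\ge-D-1.\end{aligned}\tag{30}$$

At $t=1$, (29) gives

$$\varphi_k(\tilde w(1))\le2-D=-2L,\qquad1\le\varphi_{k+1}(\tilde w(1))\le2.\tag{31}$$

Hence, at $w(1)$, the piece $\psi_{k+1}$ dominates if $\varphi_{k+1}-W>\omega_{k+1}$, and $W$ dominates if $\varphi_{k+1}-W<-\omega_{k+1}$.

*Case I: $t=1$ is accepted.* Then $W$ does not dominate at $w(1)$, so (T4) holds with index $k+1$. Conditions (T1)–(T3) with index $k+1$ follow from (29) and (31). Thus $n+1$ has type $k+1$.

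*Case II: $t=1$ is rejected.* Then $(\varphi_{k+1}-W)(w(1))\le\omega$. By (30), for all $t\le\mu$,

$$W(w(t))\ge\varphi_{k+1}(\tilde w(t))+2\vartheta-2\omega.\tag{32}$$

For $j\ne k$ we have $\psi_j(w(t))\le\varphi_{k+1}(\tilde w(t))+2\eta+\omega$. Since $\vartheta\ge4\eta=16\omega$, the piece $W$ exceeds all these $\psi_j$ by more than $2\omega$ at $w(t)$. By Step 3, a trial stepsize $t\le\mu$ is therefore

- accepted if $(\varphi_k-W)(w(t))>\omega_k$;
- rejected if $(\varphi_k-W)(w(t))<-\omega_k$.

So (T4) holds at the accepted point $w_{n+1}$. By (32),

$$\varphi_k(\tilde w_{n+1})\ge W(w_{n+1})-2\omega\ge\varphi_{k+1}(\tilde w_{n+1})+2\vartheta-4\omega,$$

which gives (T3). Thus $n+1$ has type $k$, and (25) follows from (29). The induction is complete.

*Step 5: conclusion.* Since $\langle e,\nabla\Phi\rangle\ge-1/(2N)$, the equation $\nabla f(z^*)=0$ gives $\kappa\langle e,z^*\rangle\le-N/2$. Together with (28), this proves (a).

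By (26), $k(n)\to\infty$. We have $\langle\xi_{k(n)},y_{n+1}\rangle\ge4\eta-\omega>0$, whereas $\xi_k\rightharpoonup0$. Hence no subsequence of $\{y_n\}$ converges strongly. Case I occurs infinitely often, and each time $\langle e,w_{n+1}-y_{n+1}\rangle\le-3N/4$. Since $y_{n+2}-w_{n+1}\to0$, the sequence $\langle e,y_n\rangle$ does not converge. This proves (b).

Finally, suppose that $\lambda_{n+1}<\mu$. Then we are in Case II, and $t=\lambda_{n+1}/\mu\le\mu$ was rejected. So $(\varphi_k-W)(w(t))\le\omega_k$. By (27) and (30), $t(D+1)\ge\beta_n(c-1)$, that is, $\lambda_{n+1}\ge K\beta_n$. Hence $\lambda_{n+1}\ge\min\{\mu,K\beta_n\}$ for all $n$, which proves (c). □

**Remark 15.** For nonincreasing $\{\beta_n\}$, part (c) shows that the condition $\lambda_n/\beta_n\to\infty$ in Theorem 10 cannot be replaced by $\liminf\lambda_n/\beta_n\ge K$, however large $K$ is.

The divergence is caused by the anchor. Consider $y_{n+1}=y_n-\lambda_n\nabla f(y_n)$ with the same $f$, the same linesearch and any starting point. If $\kappa>0$ is a modulus of strong convexity of $f$, then (8) gives

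$$(1+\kappa\lambda_n)\|y_{n+1}-z^*\|^2\le\|y_n-z^*\|^2.$$

Suppose that $\sum\lambda_n<\infty$. The gradients $\nabla f(y_n)$ are bounded, so $\{y_n\}$ converges strongly, and the last rejected trial points have the same limit. Lipschitz continuity of $\nabla f$ near this limit then bounds $\lambda_n$ away from zero, a contradiction. Hence $\sum\lambda_n=\infty$ and $y_n\to z^*$.

Our last example shows why the proximal parameter was separated from the stepsize.

**Example 16.** Let $H_1=H_2=\mathbb R^2$, $A=S=I$, $m=1$, $g=0$ and

$$f(a,b)=\tfrac23|a|^{3/2},\qquad h_1(a,b)=\tfrac12b^2.$$

Then $\nabla f$ is uniformly continuous and $\Gamma=\{(0,0)\}$. Take $u=(0,1)$, $x_1=(1,1)$, $\theta_n=0$, any $\{\beta_n\}$ as in (A3), rule (R), and $\rho_n=\lambda_n$.

Write $x_n=(a_n,b_n)$. Step 2 does not change the first coordinate, and the linesearch depends only on that coordinate. So the choice $\rho_n=\lambda_n$ is unambiguous.

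For $a>0$, the test (3) is equivalent to $a-\lambda\sqrt a\ge(1-\delta)^2a$. Hence $a_n>0$ for all $n$, and

$$a_{n+1}=(1-\beta_n)(a_n-\lambda_n\sqrt{a_n}),\qquad\sqrt{a_{n+1}}\le\sqrt{a_n}-\frac{\lambda_n}2.$$

It follows that $a_n\to0$ and $\sum\lambda_n\le2$. For the second coordinate we have $b_n\in[0,1]$ and

$$1-b_{n+1}=(1-\beta_n)\Big(1-b_n+\frac{\lambda_nb_n}{2(1+\lambda_n)}\Big)\le(1-\beta_n)(1-b_n)+\frac{\lambda_n}2.$$

By Lemma 2, $x_n\to(0,1)$, which violates the split constraint. With any $\rho_n$ satisfying (A3), for instance $\rho_n=1$, Theorem 10(b) gives $x_n\to(0,0)$.
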